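# Long Sequence Hopfield Memory Without a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network with temporally asymmetric Hebbian couplings replays a stored sequence when its neurons update simultaneously. With asynchronous updates the state is widely believed to smear out over the patterns, and delays or auxiliary neurons are added to prevent this. We prove that the smearing stops by itself. The overlaps form a localized pulse that travels along the sequence for an exponentially long time. For every polynomial interaction of degree $d\ge1$, including the classical pairwise network, there is an interval of temperatures at which $N$ asynchronous neurons recall a sequence of order $N^d$ random patterns with macroscopic overlap. This order is optimal. A thresholded interaction gives exponential capacity. For the pairwise network, we also determine the exact temperature below which the pulse does not fade.

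## 1 Introduction

Animals reproduce long sequences of actions although their neurons share no clock. The simplest model of sequence memory connects each stored pattern to its successor by a Hebbian rule [1]. With synchronous updates, its predicted capacity is about $0.269N$ patterns [2]. Chaudhry, Zavatone-Veth, Krotov and Pehlevan [3] call this model the SeqNet. Their DenseNet adds a nonlinear interaction of degree $d$ and recalls order $N^d/\log N$ patterns without error. Mishima, Sakata and Mimura [4] derive a capacity of order $N^d$ when errors are allowed.

These results rely on synchrony. If neurons update one at a time, some leave for the next pattern before others have reached the current one. Hopfield [5] added asymmetric couplings to his asynchronous network and could not generate sequences of more than four states. The standard remedy is a set of slow synapses [6, 7]. More recently, Gökmen et al. [8] report that the unmodified network falls into mixtures and loses the sequence, and that a dense nonlinearity does not suffice to prevent this. They restore recall with a second population of neurons.

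In this paper we show that the unmodified networks do recall long sequences asynchronously. Mixtures form, but their width stays bounded and their largest component moves through the patterns in the stored order. We first state the capacity results, then describe the focusing effect behind them. All proofs are in the appendices.

## 2 Asynchronous DenseNets for Sequence Storage

Let $\xi^\mu\in\{\pm1\}^N$, $\mu\in\mathbb Z_P$, be independent uniform patterns. We use the local field of [3],
$$h_i(S)=\sum_{\mu}\xi_i^{\mu+1}f(x_i^\mu),\qquad x_i^\mu=\frac1{N-1}\sum_{j\ne i}\xi_j^\mu S_j .$$
Each neuron updates at the times of its own rate-one Poisson process. It then draws $S_i\in\{\pm1\}$ with mean $\phi(h_i)$, where $\phi(u)=\tanh(\beta u)$ and $0<\beta<\infty$. This is ordinary Glauber dynamics. We start from $S(0)=\xi^1$ and write $x_\mu(t)=\xi^\mu\cdot S(t)/N$ for the overlaps. Probabilities refer to both the patterns and the dynamics.

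### 2.1 Sequence capacity

A *pointer* is a right-continuous integer-valued function $L(t)$ with $L(0)=1$ and jumps $\pm1$. The network *recalls the sequence at level $c$ up to time $Q$* if some pointer satisfies, for all $0\le t'\le t\le Q$,
$$x_{L(t)}(t)=\max_\mu x_\mu(t)\ge c,\tag{R1}$$
$$L(t)-L(t')\ge c(t-t')-1/c .\tag{R2}$$
Thus the patterns first take the lead in the stored order, none is skipped, and the sequence advances at positive speed.

### 2.2 SeqNet and Polynomial DenseNet

Set $\beta_*=\sqrt3\,\operatorname{artanh}(1/\sqrt3)\approx1.14$. For $d\ge2$, let $\beta_d$ be the sufficiently large constant fixed in Appendix C.

**Theorem 1.** *Let $f(x)=x^d$.*

*(a) Suppose that $d=1$ and $1<\beta<\beta_*$, or that $d\ge2$ and $\beta\ge\beta_d$. There are $\alpha,c,P_0>0$, depending only on $d$ and $\beta$, with the following property. If $N$ is large and*
$$P_0\le P\le\alpha N^d,$$
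*then with probability at least $1-e^{-cN}$ the network recalls the sequence at level $c$ up to time $e^{cN}$.*

*(b) Fix any $d$, $\beta$ and $c>0$. If $P/N^d\to\infty$ and $\log P=o(N)$, the probability of recall at level $c$ up to time $2P/c$ tends to zero.*

The asynchronous capacity therefore has the order $N^d$ predicted for synchronous updates in [2, 4].

### 2.3 The critical temperature of the SeqNet

For the pairwise network, the absence of fading holds throughout the low-temperature phase.

**Theorem 2.** *Let $f(x)=x$.*

*(a) For every $\beta>1$ there is $c>0$ with the following property. For every $K$ there are $\alpha,P_0>0$ such that, if $P_0\le P\le\alpha N$, then with probability tending to one some pointer reaches $K$ and satisfies (R1) until it does so.*

*(b) For every $\beta\le1$ and $c>0$ there are $t,\alpha,P_0>0$ such that, if $P_0\le P\le\alpha N$, then $\max_\mu|x_\mu(t)|<c$ with probability tending to one.*

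The point of (a) is that $c$ does not depend on $K$.

### 2.4 Thresholded DenseNet

Exponential capacity is also possible without a clock. We discard weak overlaps, as Zertuche et al. [9] did for synchronous updates.

**Theorem 3.** *Let $d\ge2$, $\beta\ge\beta_d$ and $f(x)=\max(x-\theta,0)^d$, with $\theta>0$ sufficiently small. Then the conclusion of Theorem 1(a) holds for $P_0\le P\le e^{\alpha N}$, with constants that also depend on $\theta$.*

## 3 Travelling pulses

For $w\in\ell^2(\mathbb Z)$, let $Y_w=\sum_\mu\xi^\mu w_\mu$, where the $\xi^\mu$ now denote independent signs. Define
$$g_\mu(w)=\mathbb E[\xi^\mu\phi(Y_w)],\qquad \chi(w)=\mathbb E\,\phi'(Y_w),\qquad(\Pi w)_\mu=w_{\mu-1}.$$
The overlaps approximately follow
$$\dot m=-m+\Pi g(m^d),\tag{1}$$
with powers taken entrywise. Such equations are classical for finitely many patterns [10]. We study (1) on the infinite lattice.

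Let $\|\cdot\|$ denote the $\ell^2$ norm and $a=\|m\|_\infty$ the amplitude. Let $\mathcal U$ be the set of nonnegative unimodal sequences with $\|m\|\le1$.

The shift in (1) causes transport and diffusion, and the diffusion is the familiar smearing. It is opposed by the fact that large overlaps are amplified more than small ones. This happens even for $d=1$: because the patterns are binary, a broad profile has $g_\mu\approx\chi m_\mu+\kappa m_\mu^3$ with $\kappa>0$. Heuristically, a profile of width $W$ and norm of order one diffuses at rate $W^{-2}$ but focuses at rate $a^2\approx W^{-1}$. The following result makes this precise.

**Proposition 4.** *Let $d=1$ and $\beta>1$, or let $d\ge2$ and $\beta\ge\beta_d$. There is $a_1\in(0,1/2)$ such that every solution of (1) in $\mathcal U$ with $a(0)\ge a_1$ has $a(t)\ge2a_1$ for all large $t$. The waiting time is bounded on compact sets of initial data. For $d=1$ it is bounded over all such data.*

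The proof uses an energy when $d=1$ (Appendix B), and counts intersections with periodic solutions when $d\ge2$ (Appendix C). We then show that the pulse survives arbitrary small perturbations, however long they act (Appendix D). Here $e_1$ is the unit vector at site $1$.

**Proposition 5.** *For $d,\beta$ as in Theorem 1(a), there are $\varepsilon,c,P_0>0$ such that the following holds for all $P\ge P_0$ and all $Q$. Let $z$ be an absolutely continuous path in the unit ball of $\ell^2(\mathbb Z_P)$ with $z(0)=e_1$, and let $x$ be a right-continuous step function. If*
$$\|\dot z+z-\Pi g(z^d)\|\le\varepsilon\quad\text{and}\quad\|x-z\|_\infty\le\varepsilon\quad\text{on }[0,Q],$$
*then $x$ admits a pointer satisfying (R1) and (R2).*

Appendix E shows that crosstalk and thermal noise are perturbations of this kind. Appendix F proves the upper bound on the capacity.

## 4 Discussion and Future Directions

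Earlier approaches without delays include sparse patterns with inhibition [11], suitably chosen couplings among finitely many patterns [12], and modulated interactions [13]. Gillett, Pereira and Brunel [14] give a mean-field theory of Hebbian sequences in rate networks. Aguilera and De Martino [15] use path integrals to study extensively many attractors, each built from a fixed number of patterns. To our knowledge, neither the bounded width of the pulse nor the resulting capacities had been established for the asynchronous SeqNet or DenseNet.

Our results have three limitations. First, the leading overlap is a positive constant that need not be near one, and the state is a mixture of nearby patterns. Our constants are not optimized, so there is no conflict with failures seen on short cycles or in networks of moderate size. Second, the temperature is positive, whereas [3] uses deterministic updates. Third, for $d=1$ and $\beta\ge\beta_*$ we prove Theorem 2 but not Theorem 1(a). The only missing step there is the damping estimate (B.8). The exact capacity constants, and the asynchronous behaviour of the Exponential DenseNet of [3], remain open.

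## A The overlap equation

Constants $c,C>0$ may change from line to line. They depend only on $d$ and $\beta$ unless stated otherwise.

Bessel's inequality and the concavity of $u\mapsto\tanh^2\sqrt u$ give
$$\|g(w)-g(w')\|\le\beta\|w-w'\|,\qquad\|g(w)\|^2\le\mathbb E\phi(Y_w)^2\le\phi(\|w\|)^2.\tag{A.1}$$
So (1) is a Lipschitz equation on the unit ball, which it preserves.

Let $\psi_\mu(u)=\mathbb E\phi(u+\sum_{\nu\ne\mu}\xi^\nu w_\nu)$, and define $\psi_{\mu\nu}$ likewise with two indices omitted. These functions are odd. Averaging over the omitted signs gives
$$g_\mu=\psi_\mu(w_\mu),\qquad\chi=\psi_\mu'(w_\mu),\qquad g_\mu-g_\nu=\psi_{\mu\nu}(w_\mu-w_\nu).\tag{A.2}$$
On the unit ball, $\chi$ and the *slopes* $g_\mu/w_\mu$ and $(g_\mu-g_\nu)/(w_\mu-w_\nu)$ therefore lie in $[c,\beta]$. In particular, (1) preserves nonnegativity, and $e^tm_\mu(t)$ is then nondecreasing. Since $\log\phi'$ is $2\beta$-Lipschitz, for $w\ge0$ the slopes are within a factor $e^{6\beta\|w\|_\infty}$ of $\chi$.

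We have $\partial_\mu g_\mu=\chi$, which is Lipschitz in $w$. In a direction $e$ with $e_\mu=0$, the derivative of $g_\mu$ is $\mathbb E[\xi^\mu\phi'(Y_w)Y_e]=O(|w_\mu|\|e\|)$. Hence, for all $e$,
$$|g_\mu(w+e)-g_\mu(w)-\chi(w)e_\mu|\le C(|w_\mu|+|e_\mu|)\|e\|.\tag{A.3}$$

The next lemma is a standard discrete Sturm principle; compare [16]. Zeros are ignored when counting sign changes.

**Lemma 6.** *Let $E$ be a bounded solution of $\dot E_\mu=q_\mu(t)E_{\mu-1}$ with $q$ bounded and nonnegative. On $\mathbb Z$, any alternating pattern of signs that occurs as a subsequence of $E(t)$ also occurs in $E(0)$. On a cycle, the number of cyclic sign changes does not increase.*

*Proof.* An Euler step inserts between any two neighbours a nonnegative combination of them, and then deletes the old entries. Neither operation creates an alternation. Now let the step size tend to zero. ∎

**Lemma 7.** *Equation (1) preserves $\mathcal U$. If $m(0)\in\mathcal U\setminus\{0\}$ and $t>0$, the support of $m(t)$ consists of all sites at or to the right of a site in the support of $m(0)$. On this support $m(t)$ is strictly increasing and then strictly decreasing, except that its maximum may be attained at two adjacent sites.*

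*Proof.* Put $E_\mu=e^t(m_\mu-m_{\mu-1})$. By (A.2), Lemma 6 applies to $E$, and $\dot E_\mu$ has exactly the sign of $E_{\mu-1}$. The pattern $(-,+)$ never appears, so $\mathcal U$ is preserved. The claim about the support follows by induction along the lattice.

Suppose $E_\mu(t)=0$ for some $\mu$ in the support. Let $\nu<\mu$ be the last index with $E_\nu(t)\neq0$. Just before time $t$, the sign of $E_{\nu+1}$ is opposite to that of $E_\nu$. Unimodality then forces $E_\nu>0>E_{\nu+1}$. At these times $E_{\nu+2}$ is nonpositive and strictly decreasing, so $E_{\nu+2}(t)<0$. Thus $\mu=\nu+1$, and the tie is at the maximum. ∎

## B SeqNet pulses

Here $d=1$ and $\beta>1$. Write
$$s=\|m\|,\qquad y=\sum_\mu m_\mu^4,\qquad\lambda=1-\chi(m),\qquad\Lambda(t)=\int_0^t\lambda .$$
Let $p_t$ be the Poisson mass function with mean $t$, and let $Z$ be a standard Gaussian.

### B.1 The norm does not vanish

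We have $g_\mu\ge\beta(1-\beta^2s^2)m_\mu$. Choose $s_1>0$ and $\beta'>1$ so that $g_\mu\ge\beta'm_\mu$ whenever $s\le s_1$. While $s\le s_1$, we get $m(t)\ge e^{(\beta'-1)t}p_{\beta't}*m(0)$. Keeping only the largest entry of $p_{\beta't}$ gives
$$s(t)\ge c\,e^{(\beta'-1)t}(1+t)^{-1/2}s(0).$$
So $s$ reaches $s_1$ in a time controlled by $s(0)$. Afterwards it stays above a constant $s_0>0$.

Call $m\in\mathcal U$ *broad* if $s\ge s_0$ and $a\le a_0$. The constant $a_0>0$ will be taken sufficiently small.

### B.2 An energy for broad profiles

Taylor expansion of the odd function $\psi_\mu$ in (A.2) gives
$$r_\mu:=g_\mu-m_\mu=-\lambda m_\mu+\kappa m_\mu^3+O(m_\mu^5),\qquad\kappa=-\tfrac13\mathbb E\phi'''(Y_m).\tag{B.1}$$

Let $G(m)=\beta^{-1}\mathbb E\log\cosh(\beta Y_m)$, so that $\nabla G=g$. Let $G_0(s)$, $\chi_0(s)$ and $\kappa_0(s)$ be $G$, $\chi$ and $\kappa$ with $Y_m$ replaced by $sZ$. Gaussian integration by parts gives
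$$3s\kappa_0=-\mathbb E[Z\phi''(sZ)]=-\chi_0'(s)>0\qquad(s>0).$$
Now replace the signs by Gaussians one at a time, following Lindeberg. The first moments to differ are the fourth, which equal $1$ and $3$. We obtain
$$\chi=\chi_0+O(y),\qquad\kappa=\kappa_0+O(y),\qquad G=G_0+\big(\kappa_0/4+O(a^2)\big)y.\tag{B.2}$$
Since $y\le a^2$, broad profiles have $\kappa\ge c$.

Put $D=\Pi-1$, $\Delta=\Pi+\Pi^{-1}-2$ and $A=(\Pi-\Pi^{-1})/2$. Define
$$F(m)=G(m)-\tfrac12s^2-\tfrac14\|Dm\|^2,\qquad\rho=\nabla F=r+\tfrac12\Delta m,\qquad R=\|\rho\|.$$
Both $F$ and $R$ are bounded. Unimodality gives $\|Dm\|_1=2a$ and $\|Dm\|^2\le2a^2$. Hence $\langle\rho,m\rangle=-\lambda s^2+O(a^2)$, and broad profiles satisfy
$$|\lambda|+\|\Delta m\|\le C(R+a^2).\tag{B.3}$$

**Lemma 8.** *Broad profiles satisfy $R\ge ca^{5/2}$.*

*Proof.* Otherwise there is a sequence of profiles with $s\ge s_0$, $a\to0$ and $R=o(a^{5/2})$. By (B.3), we may assume that $\lambda/a^2\to\bar\lambda$ and $\kappa\to\bar\kappa>0$.

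For any choice of centres $\nu$, set $u(aj)=m_{\nu+j}/a\in[0,1]$. The second difference quotient of $u$ equals $2(\lambda/a^2)u-2\kappa u^3$, up to an error whose squared $L^2$ norm is $O((R^2+a^8)/a^5)\to0$. A subsequence therefore converges locally uniformly to a solution on $\mathbb R$ of
$$u''=2u(\bar\lambda-\bar\kappa u^2).$$

First centre at the peak. The limit has $u(0)=1$, is even, and is nonincreasing on $[0,\infty)$. We must have $\bar\lambda>0$, since otherwise $u$ would be bounded, concave and nonconstant. Its limit at infinity is $0$ or $(\bar\lambda/\bar\kappa)^{1/2}$.

Suppose the limit is $(\bar\lambda/\bar\kappa)^{1/2}$. This value minimizes the potential in the conserved quantity $u'^2/2-\bar\lambda u^2+\bar\kappa u^4/2$. Hence $u\equiv1$ and $\bar\lambda=\bar\kappa$. Now centre at the first site after the peak where $m\le a/2$. The new limit is bounded and convex, with $u(0)=1/2$ and $u''(0)>0$. This is impossible.

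Suppose the limit is $0$. Choose $\vartheta>0$ with $\bar\kappa\vartheta^2\le\bar\lambda/4$. By unimodality, only $O(1/a)$ sites have $m_\mu>\vartheta a$. Let $v=\min(m,\vartheta a)$, so that $\langle\Delta m,v\rangle\le0$. Those sites contribute $O(a^3)$ to $\langle r,v\rangle$. The others contribute at most $-\frac12\bar\lambda a^2(s_0^2-O(a))$. Thus $R\ge ca^2$, a contradiction. ∎

Let $F_\infty=\max_s\,(G_0(s)-s^2/2)$ and $\gamma=16/15$.

**Lemma 9.** *At broad profiles, solutions of (1) satisfy*
$$\dot F\ge\tfrac12R^2,\qquad cy-CR^\gamma\le F-F_\infty\le Ca^2.\tag{B.4}$$

*Proof.* Lemma 8 gives $a\le CR^{2/5}$ and $R+a^2\le CR^{4/5}$. Let $J=\|Dm\|_\infty$. By Cauchy–Schwarz, $|Dm|\ge J/2$ on at least $J^2/(4\|\Delta m\|^2)$ sites. Hence $J^3\le16a\|\Delta m\|^2$, and (B.3) yields
$$J\le CR^{2/3},\qquad\|Dm\|^2\le2aJ\le CR^\gamma.\tag{B.5}$$

Equation (1) reads $\dot m=\rho+Dr+Am$. Since $\langle\Delta m,Am\rangle=0$,
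$$\dot F=R^2+\langle\rho,Dr\rangle+\langle r,Am\rangle .$$
By (B.1) and (B.3), $\|Dr\|\le Ca(R+a^2)\le Ca^{1/2}R$. Also $\langle r,Am\rangle=\kappa\langle m^3,Am\rangle+O(a^6)$, and $a^6\le CaR^2$. Sum the identity
$$2(v^3u-u^3v)=v^4-u^4-(v-u)^3(v+u)$$
over neighbouring entries $u,v$ of $m$. The fourth powers telescope, so
$$|\langle m^3,Am\rangle|\le a^2J^2\le Ca^{1/3}R^2.$$
This proves the first claim when $a_0$ is small.

The derivative of $G_0(s)-s^2/2$ is $s(\chi_0(s)-1)$. The function $\chi_0$ has negative derivative for $s>0$, with $\chi_0(0)=\beta>1$ and $\chi_0(1)=\mathbb E[Z\phi(Z)]<1$. For $s\in[s_0,1]$ it follows that
$$0\le F_\infty-G_0(s)+s^2/2\le C(1-\chi_0(s))^2\le C(R+a^2)^2\le CR^\gamma .$$
Combining this with (B.2) and (B.5) proves the second claim. ∎

### B.3 Focusing forces damping

The cubic power is the critical Fujita exponent in one dimension. The next lemma adapts the classical blow-up argument for that exponent [17, 18].

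**Lemma 10.** *For all $b,\epsilon,B>0$ there is $\tau\ge1$ with the following property. If a nonnegative solution has $a(0)\ge\epsilon$ and*
$$g_\mu\ge\chi m_\mu+bm_\mu^3\quad\text{for all }\mu\tag{B.6}$$
*throughout $[0,\tau]$, then $\Lambda(t)>B$ for some $t\le\tau$.*

*Proof.* Suppose $\Lambda\le B$ on $[0,\tau]$, and put the initial peak at $0$. In the time variable $\sigma=\int_0^t\chi$, the sequence $U=e^\Lambda m$ satisfies
$$U'\ge(\Pi-1)U+b'\,\Pi U^3,\qquad b'=be^{-2B}/\beta,$$
on $[0,n]$, where $n=\lfloor c\tau\rfloor$. In particular, $U\ge\epsilon p_\sigma$.

The probability vector
$$\omega_\sigma(\mu)=\tfrac13\sum_jp_{n-\sigma}(j)\,2^{-|\mu+j-n|}$$
solves the adjoint linear equation and satisfies $\omega_\sigma(\mu+1)\ge\omega_\sigma(\mu)/2$. So $X=\langle\omega_\sigma,U\rangle$ obeys
$$X'\ge\tfrac12b'\langle\omega_\sigma,U^3\rangle\ge\tfrac12b'X^3.$$
Since $X$ is finite on $[0,n]$, we get $X(n/2)\le(b'n/2)^{-1/2}$.

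For $1\le\sigma\le n/2$ and $|\mu-\sigma|\le\sqrt\sigma$, Stirling's formula gives $p_\sigma(\mu)\ge c\sigma^{-1/2}$ and $\omega_\sigma(\mu)\ge cn^{-1/2}$. Hence $X'\ge cb'\epsilon^3n^{-1/2}/\sigma$, and
$$X(n/2)\ge cb'\epsilon^3n^{-1/2}\log(n/2).$$
The two bounds are incompatible for large $n$. ∎

*Proof of Proposition 4 for $d=1$.* Consider a solution that is broad on $[0,t_1]$ and has $a(0)\ge\epsilon$. We claim that
$$a\ge c(\epsilon)\ \text{ on }[0,t_1],\qquad t_1\le C(\epsilon).\tag{B.7}$$
By (B.1), condition (B.6) holds with a fixed $b$. Take $\tau$ from Lemma 10, with $B$ chosen below, and set $\delta=1/\tau$. Since $a(t)\ge\epsilon e^{-t}$, we may assume $t_1\ge\tau$.

Suppose that $F\le F_\infty+\delta$ on $[0,\tau]$. Then $H=F_\infty+2\delta-F$ is positive, bounded and nonincreasing. At times when $R^\gamma\ge\delta$, (B.4) gives $H\le CR^\gamma$, so
$$-\tfrac{d}{dt}H^{1/8}\ge cR^{2-7\gamma/8}=cR^\gamma .$$
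Thus $\int_0^\tau R^\gamma\le C+\delta\tau\le C$, and (B.4) gives $\int_0^\tau y\le C$. Moreover,
$$s\dot s=\langle m,\Pi g\rangle-s^2\le-\lambda s^2+Cy .$$
As $s_0\le s\le1$, it follows that $\Lambda\le C_*$ on $[0,\tau]$, with $C_*$ independent of $B$ and $\epsilon$. The choice $B=C_*$ contradicts Lemma 10.

Therefore $F\ge F_\infty+\delta$ on $[\tau,t_1]$. There $a^2\ge c\delta$ and $\dot F\ge ca^5$. Since $F$ is bounded, (B.7) follows.

Let $2a_1$ be the lower bound in (B.7) for $\epsilon=a_0$. A solution with $a(0)\ge a_1$ satisfies $s\ge s_0$ permanently after a bounded time. By (B.7), it has $a>a_0$ within a further bounded time. Every later broad interval begins at $a=a_0$, so $a\ge2a_1$ from then on. ∎

**Lemma 11.** *If $1<\beta<\beta_*$, every solution in $\mathcal U$ with $a(0)\ge a_1$ satisfies*
$$\Lambda(t)-\Lambda(t')\ge c(t-t')-C\qquad(0\le t'\le t).\tag{B.8}$$

*Proof.* The assumption says that $\phi(3^{-1/2})<3^{-1/2}$. Since $\dot s\le-s+\phi(s)$, we have $s\le3^{-1/2}$ after a bounded time.

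Let $0\le u\le m_\mu$, and let $Y$ be $Y_m$ with its $\mu$th term replaced by $u$. As in (A.1), $\mathbb E\phi(Y)^2\le\phi(3^{-1/2})^2<1/3$. Now
$$\phi'''=-2\beta^3(1-\phi^2)(1-3\phi^2)$$
is a concave function of $\phi^2$. Jensen's inequality gives $\psi_\mu'''(u)\le-c$. Since $\psi_\mu''(0)=0$,
$$g_\mu-\chi m_\mu=-\int_0^{m_\mu}u\,\psi_\mu''(u)\,du\ge cm_\mu^3 .$$
So (B.6) holds from then on. By Proposition 4, $a$ is uniformly bounded below at all times. Apply Lemma 10 repeatedly with $B=1$, and use that $\lambda$ is bounded. ∎

## C Polynomial DenseNet pulses

Here $d\ge2$, and constants depend on $d$ but **not** on $\beta$. Fix a small $\zeta=\zeta(d)>0$ and set $a_0=(\zeta/\beta)^{1/d}$. Define the width $W=\|m\|^2/a^2$.

**Lemma 12.** *Suppose that a nonzero solution in $\mathcal U$ has $a\le a_0$ on $[0,t_1]$. Then*
$$\int_0^{t_1}\chi(m^d)\,\big(a(0)e^{-t}\big)^{d-1}dt\le8,\qquad W(t)\le CW(0)\quad(t\le t_1).\tag{C.1}$$
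*If $t_1=\infty$ and $\inf_ta(t)>0$, then $\limsup_{t\to\infty}W(t)\le C$.*

*Proof.* Let $U=e^tm/a(0)$, and let $\sigma$ be the integral in (C.1) taken up to time $t$. By Appendix A, $U$ solves an equation
$$V_\mu'=r_\sigma(V_{\mu-1}^d),\tag{C.2}$$
where $r_\sigma(0)=0$ and $r_\sigma-\mathrm{id}$ is $7\zeta$-Lipschitz on the set of values $U_\mu^d$. Extend $r_\sigma$ to $[0,\infty)$ by
$$r_\sigma(u)=u+\inf_\mu\big\{r_\sigma(U_\mu^d)-U_\mu^d+7\zeta|u-U_\mu^d|\big\}.$$
The extension keeps these properties and is jointly continuous. We now regard $r_\sigma$ as given. Equation (C.2) preserves order, and Lemma 6 applies to the difference of two solutions. We use the method of intersection comparison [19].

*Step 1: lifetime.* Nonnegative solutions of (C.2) are nondecreasing in time. If $V_\mu\ge v$, then $V_{\mu+1}\ge2v$ after a further time $4v^{1-d}$. Iterating, the solution becomes unbounded within time $8v^{1-d}$. Since $\max U(0)=1$, this proves the first claim.

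*Step 2: periodic solutions do not flatten.* For $v>0$ and $0<\eta\le1$, start $V$ at $(1+\eta)v$ on multiples of $8$ and at $v$ elsewhere. Let $\bar V$ be its mean over a period, and put
$$\hat V=\tfrac18\sum_{\mu=0}^7V_\mu e^{-2\pi i\mu/8},\qquad\varrho=|\hat V|/\bar V.$$
By Lemma 6, $V$ stays unimodal on the cycle $\mathbb Z_8$.

For a nonconstant unimodal vector on this cycle, $\{V>\bar V\}$ is an arc. Some function $\cos(2\pi(\mu-\mu_0)/8)-\mathrm{const}$ is positive on this arc and negative off it. Pairing it with $V-\bar V$ shows that $\hat V\ne0$. By compactness, $|\hat V|$ is comparable to $\max V-\min V$.

When $\varrho$ is small, we can therefore expand
$$V_\mu'=r_\sigma(\bar V^d)+d\bar V^{d-1}(V_{\mu-1}-\bar V)+O\big((\zeta+\varrho)\bar V^{d-1}|\hat V|\big).$$
Consequently,
$$(\log|\hat V|)'=\bar V^{d-1}\big(d/\sqrt2+O(\zeta+\varrho)\big),\qquad(\log\bar V)'=\bar V^{d-1}\big(1+O(\zeta+\varrho)\big).$$
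Since $d/\sqrt2>5/4$, we can fix $\zeta$ so that $(\log\varrho)'\ge\frac14(\log\bar V)'$ whenever $\varrho\le c$. As $\varrho(0)\ge c\eta$, at all times
$$\varrho\ge c\min\{1,\ \eta(\bar V/v)^{1/4}\}.\tag{C.3}$$

*Step 3: counting intersections.* Fix $t\in(0,t_1]$, and let $\sigma_1=\sigma(t)$ and $M=\max U(\sigma_1)\ge1$. Given a level $\ell\in(0,M]$, take $\eta=\min(1,\ell^{-1/4})$ and choose $v$ so that $\bar V(\sigma_1)=\ell$.

Such a $v$ exists. By Step 1 and comparison, the values of $v$ for which $V$ exists on $[0,\sigma_1]$ form a bounded open interval. On it $\bar V(\sigma_1)$ is continuous and runs from $0$ to $\infty$.

We claim that
$$c\min(1,\ell)\le v\le1 .$$
If $v$ is below a small constant, then $V\le4v$ up to time $\sigma_1\le8$, so $v\ge\ell/4$. If $v>1$, comparison with the spatially constant solution started at $1$ gives $\min V(\sigma_1)\ge M\ge\ell$. This is impossible because $V$ is nonconstant.

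Now (C.3) gives $\varrho(\sigma_1)\ge c$. Hence $\min V(\sigma_1)<\ell/k$ and $\max V(\sigma_1)>\ell$, for a constant $k>1$. Define
$$I_\ell=\{\mu:\ell/k<U_\mu(\sigma_1)\le\ell\},\qquad J_\ell=\{\mu:v\le U_\mu(0)\le(1+\eta)v\}.$$
The set $I_\ell$ is a union of at most two intervals. At time $\sigma_1$, the difference $U-V$ takes both signs in every block of eight consecutive sites of $I_\ell$. So it has at least $|I_\ell|/8-2$ sign changes. At time $0$ it has the sign of $U-v$ outside $J_\ell$, and hence at most $2+2|J_\ell|$ sign changes. Lemma 6 yields
$$|I_\ell|\le32(1+|J_\ell|).$$

*Step 4: summing over levels.* Summing over $\ell=Mk^{-j}$, $j\ge0$, gives
$$M^2W(t)=\|U(\sigma_1)\|^2\le CM^2+32\sum_\ell\ell^2|J_\ell|.$$
We have $\|U(0)\|^2=W(0)\ge1$, and $U_\mu(0)\ge c\min(1,\ell)$ on $J_\ell$. So the levels $\ell<1$ contribute at most $CW(0)$, and the remaining levels have $|J_\ell|\le CW(0)$. This proves $W(t)\le CW(0)$.

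For the last claim, restart at time $1$. By Lemma 7, $U(0)$ then takes each positive value at most twice. Only finitely many of its entries exceed $c$, and $\eta\to0$ as $\ell\to\infty$. Hence $|J_\ell|\le2$ for all $\ell$ above some $\ell_0$ that does not depend on $t$. Since $M\to\infty$, the claim follows. ∎

*Proof of Proposition 4 for $d\ge2$.* Let $a\le a_0$ and $w=m^d$. The slope bounds and the Paley–Zygmund inequality give
$$\chi\|w\|^2\ge c\langle g,w\rangle=c\,\mathbb E[Y_w\phi(Y_w)]\ge c\min(\beta\|w\|^2,\|w\|).$$
Since $\|w\|\le a^dW^{1/2}$,
$$\chi a^{d-1}\ge c\min\big(\beta a^{d-1},\ a^{-1}W^{-1/2}\big).\tag{C.4}$$

Let $0<\delta<1/e$. Consider an interval on which $a\le a_0$, beginning with $a(0)\ge\delta^2a_0$. Suppose that $a$ first falls to $\delta a(0)$ at time $t$. Then $t\ge1$. On $[t-1,t]$ we have $\delta a(0)\le a\le e\delta a(0)$, and Lemma 12 gives $W\le C/a(0)^2$. Combine (C.4) with the integral bound in (C.1), restarted at $t-1$, to get
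$$\min\big(\beta(\delta^3a_0)^{d-1},\ 1/\delta\big)\le C.$$
Fix $\delta$ so that $1/\delta>C$. Since $\beta a_0^{d-1}\to\infty$ as $\beta\to\infty$, the inequality fails for large $\beta$. Thus $a>\delta a(0)$ throughout the interval.

If the interval were infinite, Lemma 12 would give $W\le C$ eventually. Then $\chi\ge c\beta$ by (C.4), and (C.1) would again give $\beta(\delta^3a_0)^{d-1}\le C$. Choose $\beta_d$ large enough to exclude this too, and to ensure $a_0<1$.

Set $a_1=\delta a_0/2$. Every solution with $a(0)\ge a_1$ has $a>a_0$ at some time, and $a\ge2a_1$ ever after. The condition $a(t)>a_0$ is open in the initial data, which gives uniformity on compact sets. ∎

## D Stability of the pulse

We prove Proposition 5. Along a solution, let $\chi_*=\chi(m)$ if $d=1$ and $\chi_*=0$ if $d\ge2$. Put $\Lambda=\int_0^t(1-\chi_*)$. In both cases (B.8) holds for solutions in $\mathcal U$ with $a(0)\ge a_1$, and
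$$g_\mu(m^d)\le\chi_*m_\mu+Cm_\mu^2.$$
Summing over $\mu$ and integrating gives $\|m(t)\|_1\le Ce^{-ct}\|m(0)\|_1+C_1$. Define
$$\mathcal K=\{m\in\mathcal U:\ a\ge a_1,\ \|m\|_1\le C_1+2\},$$
which contains $e_1$. Let $\mathcal K_0$ consist of its elements with a maximum at $0$. These satisfy $m_\mu\le C/(1+|\mu|)$, so $\mathcal K_0$ is compact.

For a solution started in $\mathcal K_0$, the differences $m_\mu-m_{\mu-1}$ with $\mu\le0$ solve a closed system and stay nonnegative. Hence $m_{-n}(t)\le C/n$. The tail $T=\sum_{\mu\le-n}m_\mu$ thus obeys $\dot T\le(\chi_*-1+C/n)T$. By (B.8), it decays exponentially if $n$ is large. Since $\dot m_\mu\le-m_\mu+\beta m_{\mu-1}$, every fixed coordinate then tends to zero uniformly.

We may therefore fix $\tau\ge1$ so that all solutions started in $\mathcal K_0$ satisfy
$$a(\tau)\ge2a_1,\quad\|m(\tau)\|_1\le C_1+1,\quad e^{-\Lambda(\tau)}\le\tfrac18,\quad\max_{\mu\le0}m_\mu(\tau)\le a_1.\tag{D.1}$$
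Also $\|m(\tau)\|<1$ by (A.1).

**Lemma 13.** *Let $m,u$ be solutions in the unit ball, with $m(0)\in\mathcal K$ and $\|u(0)-m(0)\|\le\eta$. If $\eta$ is below a constant, then $u(\tau)$ is within $\eta/2$ of an element of $\mathcal K$.*

*Proof.* Otherwise take counterexamples $m^{(n)},u^{(n)}$ with $\eta_n\to0$. After shifting and passing to a subsequence, $m^{(n)}(0)\to m(0)$ in $\mathcal K_0$. The difference $e=u^{(n)}-m^{(n)}$ has norm $O(\eta_n)$ on $[0,\tau]$. By (A.3), with $\chi_*$ evaluated along $m^{(n)}$,
$$\dot e=-e+\chi_*\Pi e+\Pi k,\qquad|k_\mu|\le C\eta_n\big(m^{(n)}_\mu+|e_\mu|\big).$$
Up to a vector of norm $o(\eta_n)$, the source $k$ is bounded entrywise by $C\eta_nm(t)$. The homogeneous propagator over $[0,\tau]$ has norm at most $1/8$, by (D.1). Duhamel's formula gives $e(\tau)=e'+e''$, where
$$\|e'\|\le(\tfrac18+o(1))\eta_n,\qquad|e''_\mu|\le\eta_nb_\mu,\qquad b=C\int_0^\tau e^{\beta\tau\Pi}\,\Pi m(t)\,dt .$$
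The vector $b\in\ell^2$ does not depend on $n$, and vanishes off the support of $m(\tau)$. Choose a finite interval $I$ in this support with $\|b1_{I^c}\|\le1/8$, and set
$$\tilde m=m^{(n)}(\tau)+e''1_I.$$
Then $\|u^{(n)}(\tau)-\tilde m\|\le\eta_n/2$ for large $n$.

It remains to check that $\tilde m\in\mathcal K$. By Lemma 7, there is a site $\nu$ such that, on the support of $m(\tau)$, its differences are positive for $\mu\le\nu$ and negative for $\mu\ge\nu+2$. For large $n$, the unimodal sequence $m^{(n)}(\tau)$ therefore has nonnegative differences for all $\mu\le\nu$ and nonpositive ones for all $\mu\ge\nu+2$. The same holds for $\tilde m$, because the finitely many altered differences converge to those of $m(\tau)$. So $\tilde m$ is unimodal. It is nonnegative because $m(\tau)>0$ on $I$. The other conditions follow from the slack in (D.1) and in $\|m(\tau)\|<1$. This is a contradiction. ∎

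*Proof of Proposition 5.* Fix a small $\eta>0$. Suppose that $z(j\tau)$, after rotation and cutting the cycle opposite $0$, is within $\eta$ of some $m(0)\in\mathcal K_0$. This holds for $j=0$.

Since $\|z\|\le1$, some site $\nu\in[P/4,3P/4]$ has $\int|z_\nu|\le CP^{-1/2}$ over the next $\tau+1$ units of time, or up to time $Q$ if that comes first. Unroll the cycle onto $(\nu-P,\nu]$ and extend by zero. This changes the initial distance by $O(P^{-1/2})$, since $m_\mu(0)\le C/(1+|\mu|)$. It adds at most $2\beta|z_\nu|$ to the error in (1).

By Gronwall's inequality, $z$ stays within $C(\varepsilon+P^{-1/2})$ of an exact solution on this time interval. For $\varepsilon$ small and $P$ large, $z$ is thus within $C\eta$ of the *reference solution* $m$. By Lemma 13, $z((j+1)\tau)$ is within $3\eta/4$ of an element of $\mathcal K$. By (D.1) and compactness, the peak of that element lies in $[1,C]$. Recentring there costs $O(P^{-1/2})$ and closes the induction.

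Use the $j$th reference solution on $[j\tau+1,(j+1)\tau+1]$, and use the one started at $e_1$ also on $[0,1]$. Up to shifts, the profiles used lie in a fixed compact set whose elements are $e_1$ or satisfy the conclusion of Lemma 7. So there is $c>0$, independent of $\eta$, such that each has maximum at least $c$ and is lower than its maximum by at least $c$ outside two adjacent sites.

For small $\eta$, the maximizers of $x(t)$ and $x(t-)$ lie in this adjacent pair. Choosing a maximizer by any fixed rule thus defines a pointer satisfying (R1). The pointer stays within a bounded distance of the current centre, and the centre advances at least one site in each time $\tau$. This gives (R2). ∎

## E From the network to the overlap equation

Fix a small $\epsilon>0$. For $d=1$, set $k=P$, $\theta=0$ and $w(S)=x$.

For $d\ge2$, take $0<\theta\le\epsilon$ and $k=\lceil17/\theta^2\rceil$. Set $w_\mu(S)=x_\mu^d1\{|x_\mu|\ge\theta\}$ for the Polynomial DenseNet and $w_\mu(S)=f(x_\mu)$ for the thresholded one.

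We choose $\epsilon$ first, then $\theta$, then $\alpha$. Constants $C$ do not depend on these choices. All events below fail with probability exponentially small in $N$. Write $\xi_i=(\xi_i^\mu)_\mu$, and let $\|v\|_{(k)}$ be the largest $\ell^2$ norm of $k$ coordinates of $v$.

### E.1 Signal

For any fixed mesh $\delta$, the $k$-sparse vectors of norm at most $2$ have a net, built support by support, of size at most $\binom Pk(C/\delta)^k$. In each of our three cases, its logarithm is an arbitrarily small multiple of $N$ once $\alpha$ is small and $N$ is large. Bernstein's inequality gives, for $\Psi\in\{\mathrm{id},\phi\}$,
$$\Big|\frac1N\sum_i(\xi_i\cdot u)\Psi(\xi_i\cdot v)-\mathbb E[Y_u\Psi(Y_v)]\Big|\le\epsilon\tag{E.1}$$
simultaneously for all such $u,v$. To pass from the net to all vectors, use bilinearity when $\Psi=\mathrm{id}$. That case then supplies the Lipschitz bounds needed when $\Psi=\phi$.

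It follows that $\|x(0)-e_1\|_{(k)}\le\epsilon$, and that $\|x\|_{(k)}\le2$ for every state $S$. For $d\ge2$, fewer than $k$ overlaps can therefore have modulus at least $\theta/2$. In all cases $w(S)$ is $k$-sparse and has norm at most $2$.

### E.2 Crosstalk

We claim that, for every $S$,
$$\frac1N\sum_i|h_i(S)-\xi_i\cdot\Pi w(S)|\le\epsilon^2.\tag{E.2}$$
Note that $|x_i^\mu-x_\mu|\le3/N$. So the left side is at most $3\alpha$ for $d=1$, and is $O(k/N)$ for the thresholded network.

For the Polynomial DenseNet with $d\ge2$, the patterns with $|x_\mu|\ge\theta$ likewise contribute $O(k/N)$. We control the rest by a union bound over states, in the spirit of Newman [20]. Fix $S,S'\in\{\pm1\}^N$ and put
$$X_\mu=\sum_iS_i'\,\xi_i^{\mu+1}(x_i^\mu)^d\,1\{|x_\mu|<\theta\},\qquad q=N(|x_\mu|+3/N)^2.$$
Let $b=18/\epsilon^2$. Conditionally on $\xi^\mu$, the expectation of $e^{bX_\mu}$ is at most
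$$\exp\big(\tfrac12b^2q^dN^{1-d}\,1\{|x_\mu|<\theta\}\big).$$
For small $\theta$, this exponent is at most $q/8$. Hoeffding's inequality gives $\mathbb E[q^de^{q/8}]\le C$. Using $e^u\le1+ue^u$, we obtain
$$\mathbb Ee^{bX_\mu}\le\exp(Cb^2N^{1-d}).$$

Split $\mathbb Z_P$ into three classes, none containing two neighbours. Within each class the $X_\mu$ are independent. Their sum exceeds $\epsilon^2N/6$ with probability at most $e^{-3N+Cb^2\alpha N}\le e^{-2N}$. A union bound over the $4^N$ pairs $(S,S')$ proves (E.2).

Together, (E.1), (E.2) and Cauchy–Schwarz show that in every state the drift of $x$ is
$$-x+\frac1N\sum_i\xi_i\,\phi(h_i)=-x+\Pi g(w(S))+\mathrm{err},\qquad\|\mathrm{err}\|_{(k)}\le C\epsilon .$$

### E.3 Thermal noise

Fix patterns satisfying these bounds. On a unit time interval, let $M_i$ be the increment of $S_i-\int(\phi(h_i)-S_i)\,dt$. These martingales are bounded by $4$, have jumps of size $2$ at rate at most one, and never jump together.

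Consider $\sum_ib_iM_i$ for real coefficients $b_i$. Use the exponential supermartingale for the terms with $|b_i|\le1$, and the bound $|b_iM_i|\le4b_i^2$ for the others. This gives
$$\mathbb P\Big(\sup_t\sum_ib_iM_i\ge C\sum_ib_i^2+v\Big)\le e^{-v}.$$
Take $b_i=c\epsilon\,\xi_i\cdot u$, where $u$ is a $k$-sparse unit vector. The martingale part of $u\cdot x$ then exceeds $\epsilon$ with probability at most $e^{-c\epsilon^2N}$. By a union bound over a net, for some $c'>0$ the martingale increments of $x$ have $\|\cdot\|_{(k)}\le2\epsilon$ on each of the first $e^{c'N}$ unit intervals.

### E.4 Proofs of Theorems 1(a), 2 and 3

Define $z$ by $\dot z=-z+\Pi g(w(S(t)))$ and $z(0)=e_1$. By (A.1), $\|z\|\le1$. The difference $x-z$ is obtained by integrating the drift error and the martingale against the kernel $e^{-(t-t')}$, plus the decaying initial error. Hence
$$\|x-z\|_{(k)}\le C\epsilon\qquad\text{up to time }e^{c'N}.$$

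We claim that $\|w(S)-z^d\|\le C\epsilon$. This is immediate for $d=1$. For $d\ge2$, the sites with $|x_\mu|<\theta$ have $w_\mu=0$ and $|z_\mu|^d\le C\epsilon|z_\mu|$. At the fewer than $k$ other sites,
$$|w_\mu-z_\mu^d|\le d|x_\mu-z_\mu|+d\theta|z_\mu|.$$
In the thresholded case this uses $z\ge0$, which holds because $w\ge0$. The claim follows.

By (A.1), $z$ therefore solves (1) up to an error $C\epsilon$. Proposition 5 now proves Theorems 1(a) and 3.

For Theorem 2, let $m$ solve (1) on $\mathbb Z$ from $e_1$. On any fixed time interval, the unrolling argument of Appendix D makes $x$ arbitrarily close to $m$ in the supremum norm, for $\alpha$ small and $P_0$ large. If $\beta>1$, Proposition 4 gives $\inf_ta(t)>0$. Every fixed coordinate tends to zero, by induction from $m_1=e^{-t}$, so the peak passes $K+1$ in finite time. Lemma 7 then yields the pointer as in Appendix D. If $\beta\le1$, then $\frac d{dt}\|m\|\le-\|m\|+\tanh\|m\|$, so $m\to0$. ∎

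## F Bounding the capacity from above

We prove Theorem 1(b), with $c$ the level in its statement. Let $n=(N-1)^d$, $Q=2P/c$ and $\delta^2=n/P\to0$.

The field $h_i$ is a sum of $n$ monomials $S_{j_1}\cdots S_{j_d}$. Their coefficients $J_{ij_1\dots j_d}$ have mean zero and variance $P/n^2$. Form $\hat J$ by adding independent Gaussians of variance $\delta^2/n$. The Gaussian channel bound gives
$$I(\xi;\hat J)\le\tfrac12Nn\log(1+\delta^{-4}).$$

Let $\mathbb P$ be the joint law of $\xi$, $\hat J$, the initial state and the record of updates up to time $Q$. Let $\mathbb P'$ be the law under which $\hat J$ is drawn independently of $\xi$, the initial state is uniform, and the network runs with couplings $\hat J$.

Under $\mathbb P$, the added Gaussians are independent of the trajectory, so the two fields differ by $\delta^2$ in mean square. Each update thus contributes at most $\beta^2\delta^2/2$ to the relative entropy. By the chain rule,
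$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le I(\xi;\hat J)+N\log2+\tfrac12NQ\beta^2\delta^2=o(NP).$$

Let $\mathcal E$ be the event that there are at most $2NQ$ updates and that every pattern has overlap at least $c$ with some visited state. Recall implies $\mathcal E$, up to an event of vanishing probability. Under $\mathbb P'$ the trajectory is independent of the patterns. Since $\log P=o(N)$, Hoeffding's inequality gives
$$\mathbb P'(\mathcal E)\le\big((2NQ+1)e^{-c^2N/2}\big)^P\le e^{-c^2NP/4}.$$
Therefore
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2}{c^2NP/4}\longrightarrow0 .\qquad∎$$
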